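# One Retained Root Row Can Speed Up Speculative Decoding by the Full Tree Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

A verification pass in speculative decoding may compute the target distribution at the context where the next round begins. Such a round is called covered. Lee et al. (2026) proved that covering never shortens a run if verification is exact given the draft tree. We determine the worst-case value of covering when verification is exact only on average over the tree. For output length $n$ and every budget $C\log n\le B\le n$, we give a lossless decoder and a family of targets on which it is covered once and uses at most $n/B+5$ passes in expectation. Every decoder that is never covered needs $n-1$ passes to produce a valid output on this family, except with probability $1/n$. One retained distribution can therefore be worth a factor $(1-o(1))B$, the largest possible. The proof constructs a one-pass sampler that returns an exactly uniform token for every target, although finding a matching tree from the token takes exponentially more queries. The same gap separates consecutive emission delays. With a three-token vocabulary and exactness over the whole run, withholding one bit gains a factor $\Theta(B/\log B)$, which is again the maximum.

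## 1 Introduction

Speculative decoding reduces the number of sequential calls to a language model by scoring several guessed prefixes at once (Leviathan et al., 2023; Chen et al., 2023; Miao et al., 2024). Each scored prefix, or *address*, returns a next-token distribution, or *row*. A round is *covered* if its pass has scored the address where the next round starts. The decoder can then consult that root row before it chooses the next tree.

Lee et al. (2026) asked whether this is worth arranging. For verifiers that are exact conditionally on the tree, they showed that a covered round gives up at least one accepted token and that later rounds never recover the loss. Their proof builds a comparator that is never covered, scores no more prefixes and is never behind. It extends to decoders that use rows off the emitted path, provided the comparator may score such rows too.

We ask what coverage is worth without conditional exactness. Losslessness does not require that property. Speculative sampling itself is only *marginally* exact: its output has the target law after averaging over the random draft.

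We find that under marginal exactness a single covered round can account for the entire speedup. On one family of targets, a decoder that is covered once emits almost $B$ tokens per pass, while every decoder that is never covered emits about one. The first decoder is lossless on all targets. The lower bound allows unlimited memory, off-path scoring, passes that emit nothing, and any output of positive target probability.

The gap comes from the order of two random choices. A covered decoder can use the root row to select random branches, score them, and derive the next token from their rows. It obtains the token together with branches that explain it. A decoder that is never covered must fix the token first and search for such branches afterwards.

The difficulty is to make this search hard while the token stays exactly distributed for every target. A one-pass sampler that matches random seeds one-to-one with tokens is exact, but it can always be reversed in logarithmically many passes. We instead use a sparse random set of seeds and cancel its bias with a small correction that does not depend on the target.

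| Exactness of the covering decoder | Vocabulary | Largest gain from covering | Source |
|---|---|---|---|
| Each round, given its tree | any | $1$ | Lee et al. (2026) |
| Each round, averaged over its tree | $n^{O(1)}$ | $(1-o(1))B$ | Theorem 1 |
| Whole run | $3$ | $\Theta(B/\log B)$ | Theorem 3 |

*Table 1: Worst-case ratio of the passes needed without coverage to the passes used with it.*

## 2 Related Work

**Limits of verification.** Block verification is optimal for a single drafted chain (Sun et al., 2025), even among verifiers with access to off-path probabilities (Thomas et al., 2026). Hu et al. (2026) describe the optimal exit law of a fixed tree. Pankratov and Alistarh (2025) and Pan (2026) bound tokens per pass in models with fresh rows at each prefix. These results concern a given drafting process or rows that say nothing about one another. Our closest predecessor is the run-level comparison of Lee et al. (2026). We show that its off-path form fails by the largest possible factor under marginal exactness.

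**Reused rows and randomness.** Token Recycling drafts from rows computed at other addresses (Luo et al., 2025). Saguaro prepares drafts for predicted verification outcomes (Kumar et al., 2026), and DICE reveals the sampling noise before drafting (Zeng and Zanette, 2026). Speculative rejection sampling postpones acceptance until a whole block has been examined (Anari et al., 2025). Our verifier uses off-path rows to generate the sampling noise itself. Its lower bound includes the familiar fact that prefix queries uncover a hidden string slowly (see Anari et al., 2024).

**Tools from complexity theory.** Our sampler applies a local function along a sparse hypergraph, as in the candidate one-way function of Goldreich (2000). Its correction step follows the idea of Alon et al. (2003) for turning approximate limited independence into exact independence. The reversal of one-to-one samplers adapts an argument of Yannakakis (1991). The three-token construction combines triangular maps, as in inverse autoregressive flows (Kingma et al., 2016), with claw-free pairs (Goldwasser et al., 1988).

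## 3 Setting and Comparison Criterion

A target $p$ assigns a row $p(\cdot\mid u)$ to each finite token string $u$. A decoder must emit $n$ tokens, and emitted tokens cannot be withdrawn. It learns about $p$ only by scoring addresses, and we count its passes. Its drafter may be tailored to a family of targets but does not know which member was chosen.

A *standard decoder* with budget $B$ makes one pass per round. It scores a trie of at most $B$ addresses rooted at the committed context, counting the root. It then accepts a root path and emits one continuation token. *Exhaustive traversal* draws tokens from the scored rows until a draw leaves the trie.

A decoder is *exact* if its output has law $p$ for every target $p$. To define exactness of one round, extend its emitted string by fresh target draws. The round is *marginally exact* if this stream has the target law given all earlier rounds. It is *conditionally exact* if the same holds when the current trie is also given. A decoder whose rounds are all marginally exact is exact.

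Our lower bounds apply to a wider class. A *general decoder* may score any addresses, as long as the set scored so far is prefix-closed. It keeps every row, has unlimited computation, and may emit any number of tokens after a pass, including none. We ask only that its output be *valid*, meaning that it has positive target probability.

**Definition 1 (Coverage and delay).** A pass is *covered* if the run is unfinished and the committed context after that pass has been scored. A decoder has *delay at most $D$* if it emits each output token at most $D$ passes after first scoring the prefix that precedes it.

A decoder is never covered exactly when it has delay zero. Autoregressive decoding is never covered and takes $n$ passes. A standard decoder takes at least $n/B$. Covering can therefore gain at most a factor $B$.

## 4 Coverage under Marginal Exactness

### 4.1 One covered round

**Theorem 1 (Value of one retained row).** There is a constant $C$ such that, for all large $n$, some finite family $\mathcal P_n$ of targets over $n^{O(1)}$ tokens has the following properties.

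(a) For every $C\log n\le B\le n$, there is a standard decoder with budget $B$ whose rounds are marginally exact for every target. On each member of $\mathcal P_n$, it is covered exactly once and uses at most $n/B+5$ passes in expectation.

(b) Let a general decoder score at most $n$ addresses per pass and never be covered. For a uniform member of $\mathcal P_n$, it produces a valid output in fewer than $n-1$ passes with probability at most $1/n$.

An exact decoder that is never covered thus needs more than $n-2$ passes on average. For $B=o(n)$, the ratio is $(1-o(1))B$.

All rounds but one of the decoder in (a) are conditionally exact. The comparison of Lee et al. shows that this exception is necessary, since their comparator satisfies the hypotheses of (b).

### 4.2 A uniform draw that cannot be reversed

Let $m$ be a multiple of $6$, and put
$$Y=(\mathbb F_2^2)^m,\qquad N=|Y|=4^m,\qquad M=N^2 .$$
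A *table* $z$ assigns a bit $z(i,x)$ to each *entry* $(i,x)$, where $i\in[m]\times[3]$ and $x\in[M]$. A *seed* $s=(a,b)$ consists of a position $a_i\in[M]$ for each $i$ and an offset $b\in Y$. Its entries are the $3m$ pairs $(i,a_i)$.

Let $v_1,v_2,v_3$ be the nonzero vectors of $\mathbb F_2^2$. Define $F_z(s)\in Y$ by
$$F_z(s)_j=b_j+\sum_{l=1}^3 z\big((j,l),a_{j,l}\big)\,v_l,\qquad j\in[m].\tag{1}$$
The seed alone determines which entries are needed, so they can all be read in one pass.

**Lemma 1 (Irreversible uniform draw).** For every large multiple $m$ of $6$, there are a distribution $\mu$ on seeds and a set of *marked* seeds such that:

(i) For every table $z$, the value $F_z(s)$ is uniform on $Y$ when $s\sim\mu$.

(ii) For every $z$ and $y$, given $F_z(s)=y$, the seed is marked with probability at least $1-2/N$.

(iii) Fix $y\in Y$, and let an algorithm read at most $q$ entries of a uniform table adaptively. The probability that it reads all entries of some marked $s$ with $F_z(s)=y$ is at most $q\,2^{-m/3}$.

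Every linear functional on $\mathbb F_2^2$ vanishes on some $v_l$. Each Fourier character of $F_z(s)$ therefore involves at most $2m$ of the $3m$ entries. We mark slightly more than $M^{2m}$ random seeds. These are numerous enough to balance every such set of $2m$ positions, and a correction of mass $1/N$ makes the balance exact.

The marked seeds are also sparse enough that $q$ entries nearly determine fewer than $q$ of them. Each of these still depends on $m/3$ unread random bits when it first becomes nearly determined. Appendix A.1 gives the proof.

### 4.3 The targets and the decoder

Take the least $m$ allowed by Lemma 1 with $2^{m/3}\ge4mn^3$, so $m=O(\log n)$. Put $\ell=n-2$. A member of $\mathcal P_n$ is specified by a key $\kappa\in Y$, a table $z$, and a text $G^y\in Y^\ell$ for each $y\in Y$. In a uniform member these are independent and uniform.

The vocabulary consists of the following disjoint groups:

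- a start token $\triangleright$ and the two bits;
- choice tokens $[\kappa',y]$ for $\kappa',y\in Y$;
- table tokens $\langle\kappa',i,x\rangle$ for $\kappa'\in Y$ and entries $(i,x)$;
- text tokens $(j,g)$ for $j\in[\ell]$ and $g\in Y$;
- $M$ symbols with which a seed $s$ is written as a string $\bar s$ of length $3m+1$.

Table 2 defines the rows. The target emits $\triangleright$, then a uniform choice token carrying $\kappa$, and then the text of that choice.

| Address | Row |
|---|---|
| $\triangleright$ | uniform on $\{[\kappa,y]:y\in Y\}$ |
| $\triangleright\langle\kappa,i,x\rangle$ | point mass on $z(i,x)$ |
| $\triangleright[\kappa,y](1,G^y_1)\cdots(j,G^y_j)$, $0\le j<\ell$ | point mass on $(j+1,G^y_{j+1})$ |
| $\triangleright[\kappa,y]\bar s$, with $s$ marked and $F_z(s)=y$ | uniform on $\{(j,G^y_j):j\in[\ell]\}$ |
| any other address | point mass on $\triangleright$ (the *default*) |

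*Table 2: Rows of a member of $\mathcal P_n$.*

On this family the decoder proceeds as follows.

1. It scores the empty address and $\triangleright$, and emits only $\triangleright$. This round is covered, and the retained row reveals $\kappa$.
2. It draws $s\sim\mu$, scores the children $\langle\kappa,i,a_i\rangle$ of the root, and emits $[\kappa,F_z(s)]$.
3. It scores the chain $\bar s$ and traverses it exhaustively, which emits one token. If $s$ is marked, the last row of the chain lists the text.
4. It drafts the remaining text in chains and emits $B$ tokens per round.

A decoder that is never covered must emit its choice token after the pass that first reveals $\kappa$. At that point it has read no table entry. By Lemma 1(iii), it cannot later find a marked seed for its choice, so it learns the text at one token per pass. Appendices A.2 and A.3 prove both parts of Theorem 1.

**Full support.** The zero probabilities in Table 2 are inessential. Mix each row with the uniform row at weight $n^{-2}$. The new rows carry the same information, and a sample stays in the original support with probability at least $1-1/n$. Part (b) then holds for exact decoders with $2/n$ in place of $1/n$. In round 2, the decoder emits a uniform token with probability $n^{-2}$. Its expected cost rises by at most one pass.

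### 4.4 Why the draw needs many seeds per token

The direct way to obtain an exactly uniform token is a bijection from seeds to tokens. A one-pass sampler of this kind cannot replace Lemma 1.

**Proposition 1 (One-to-one draws are reversible).** Let $S$ be a finite set of seeds. Suppose the value of each $s\in S$ is determined by a fixed set $Q_s$ of entries, and that for every table exactly one seed has value $y$. Then that seed can be found by reading $O(\log|S|)$ of the sets $Q_s$ in expectation.

Appendix A.6 gives the proof. The same conclusion holds for a mixture of bijections, since one can first draw the component.

Lemma 1 also has a consequence in query complexity. Fix $y$. Give weight $N\mu(s)$ to each assignment of the entries of $s$ that makes $F_z(s)=y$. Every table is consistent with total weight exactly one, and at least $1-2/N$ of this weight belongs to marked seeds. Hence the problem of finding a marked preimage has a query partition bound (Jain and Klauck, 2010) with logarithm $O(m)$. By (iii), its randomized query complexity is $2^{\Omega(m)}$. In contrast, the public-coin partition bound is quadratically tight for all relations (Jain et al., 2014).

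## 5 Longer Delays and Smaller Vocabularies

### 5.1 Each further pass of delay

One might hope that a short output buffer captures all the value of coverage. We find that the same gap recurs at every delay.

**Theorem 2 (Delay hierarchy).** Let $n$ be large, $C\log n\le B\le n$ and $1\le D\le B-2$. On some family over $n^{O(1)}$ tokens, a standard decoder with budget $B$, delay at most $D$ and marginally exact rounds uses at most $n/B+D+4$ passes in expectation. For a uniform member, any general decoder with budget $n$ and delay at most $D-1$ produces a valid output in fewer than $n-D$ passes with probability at most $1/n$.

The construction places the table behind a chain of $D$ keys. Appendix A.4 gives the details.

### 5.2 Withholding one bit

The choice token in Theorem 1 has $\Theta(\log n)$ bits of entropy. If a decoder may draw its noise in an earlier round, one withheld bit suffices.

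**Theorem 3 (Three tokens).** Let $\ell$ be large, $n=2\ell+1$ and $B=4\ell$. There is a family over $\{0,1,\#\}$, with every row a point mass or a fair coin, such that:

(a) An exact standard decoder finishes in five passes on every member and is covered once.

(b) Every general decoder with budget $B$ that is never covered and always gives a valid output needs $\Omega(n/\log n)$ passes in expectation on a uniform member.

Exhaustive traversal of a complete ternary trie is never covered and emits $\Omega(\log B)$ tokens per pass. The gain $\Theta(B/\log B)$ is therefore the maximum for this vocabulary.

The decoder generates the first $\ell$ bits with one of two bijections. It withholds the next bit until it learns which value corresponds to the bijection it used. A decoder without coverage would need preimages under both. Appendix A.5 gives the proof.

## 6 Conclusion

We show that the worst-case value of address coverage moves from nothing to the full budget when conditional exactness is relaxed to marginal exactness. A decoder that gives up one accepted token can save all but about a $1/B$ fraction of its passes. The saving arises because an exact draw can come with target information that is infeasible to recover from the drawn token. Any general claim that immediate emission is close to optimal must therefore restrict the verifier or the information in off-path rows.

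## Limitations

The targets are constructed for the proofs, and we make no claim about the gain on trained models. Decoders observe rows but not weights or hidden states.

Computation between passes is not charged. The marked set is obtained by a probabilistic argument and has $n^{O(\log n)}$ seeds. The polynomial bounding the vocabulary has a large degree, which we have not optimized.

The decoder of Theorem 3 is exact over the run but not round by round. We do not determine the largest gain for marginally exact rounds over a constant vocabulary.

## A Proofs

### A.1 The irreversible draw

*Proof of Lemma 1.* For nonzero $\chi\in Y$, let
$$I_\chi=\{(j,l):\chi_j\cdot v_l=1\}.$$
Since $v_1+v_2+v_3=0$, each $j$ contributes at most two indices, so $|I_\chi|\le2m$. By (1),
$$\chi\cdot F_z(a,b)=\chi\cdot b+\sum_{i\in I_\chi}z(i,a_i).\tag{2}$$

Draw $K=N^5M^{2m}$ independent uniform seeds $(a^k,b^k)$. We show that this list is balanced and sparse with probability tending to one.

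*Balance.* For $\chi\ne0$ and $\alpha\in[M]^{I_\chi}$, put
$$\beta_\chi(\alpha)=\frac1K\sum_{k=1}^K M^{|I_\chi|}\,\mathbf 1\{a^k_{I_\chi}=\alpha\}\,(-1)^{\chi\cdot b^k}.$$
The summands are independent and have mean zero. Their absolute values and variances are at most $M^{2m}$. Bernstein's inequality gives
$$\Pr\big(|\beta_\chi(\alpha)|>N^{-2}\big)\le2\exp\Big(-\frac{KN^{-4}}{3M^{2m}}\Big)=2e^{-N/3}.$$
There are at most $NM^{2m}=2^{O(m^2)}$ pairs $(\chi,\alpha)$. With probability tending to one, all of them satisfy
$$|\beta_\chi(\alpha)|\le N^{-2}.\tag{3}$$

*Sparsity.* Let $Q$ be a set of $q$ entries, where $1\le q\le2^{m/3}$. Call a seed *heavy* for $Q$ if at least $5m/2$ of its entries lie in $Q$. A uniform seed is heavy with probability $\pi\le2^{3m}(q/M)^{5m/2}$. Using $N=2^{2m}$ and $M=2^{4m}$, we get
$$K\pi\le2^{13m}q^{5m/2}M^{-m/2}\le2^{13m-7m^2/6}\le2^{-m^2}$$
for $m\ge78$.

The list contains at least $q$ heavy seeds with probability at most $(K\pi)^q$. There are at most $(3mM)^q\le2^{5mq}$ choices of $Q$, and $\sum_{q\ge1}2^{(5m-m^2)q}\to0$. With probability tending to one, every such $Q$ therefore has fewer than $q$ heavy seeds in the list.

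Fix a list with both properties, and mark its seeds.

*Exact correction.* Let $\mu_0$ choose a uniform element of the list. Let $\mu_1$ choose $a$ uniformly and then choose $b$ with probability
$$\mu_1(b\mid a)=\frac1N\Big(1-(N-1)\sum_{\chi\ne0}\beta_\chi(a_{I_\chi})(-1)^{\chi\cdot b}\Big).$$
By (3), these numbers lie in $[0,2/N]$. They sum to one because each nontrivial character sums to zero. Define
$$\mu=\Big(1-\frac1N\Big)\mu_0+\frac1N\,\mu_1 .$$

Consider the expectation of $\mathbf 1\{a_{I_\chi}=\alpha\}(-1)^{\chi\cdot b}$. Under $\mu_0$ it equals $M^{-|I_\chi|}\beta_\chi(\alpha)$. Under $\mu_1$, orthogonality of characters gives $-(N-1)M^{-|I_\chi|}\beta_\chi(\alpha)$. Under $\mu$ it is therefore zero.

The sum in (2) depends on $a$ only through $a_{I_\chi}$. Hence $\mathbb E_\mu(-1)^{\chi\cdot F_z(s)}=0$ for every $z$ and every $\chi\ne0$. Fourier inversion proves (i).

An unmarked seed can come only from $\mu_1$. Given $a$ and $z$, exactly one offset yields $y$. Thus the seed is unmarked and has value $y$ with probability at most $(1/N)(2/N)$. Dividing by $1/N$ proves (ii).

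*Hardness of reversal.* We may assume that $1\le q\le2^{m/3}$ and that the algorithm reads distinct entries one at a time. For a marked seed $s$, let $\tau_s$ be the time when it first becomes heavy for the entries read. This is a stopping time. Given the history at $\tau_s$, exactly $m/2$ entries of $s$ are unread, and their values are independent and uniform.

A triple with $r$ unread entries contributes a uniform vector from a subspace of dimension $\min(r,2)\ge2r/3$ to (1). So $F_z(s)$ is conditionally uniform on an affine space of dimension at least $m/3$. It follows that
$$\Pr\big(\tau_s<\infty,\ F_z(s)=y\big)\le2^{-m/3}\Pr(\tau_s<\infty).$$
A fully read seed is heavy, and fewer than $q$ marked seeds ever become heavy. Summing over marked seeds proves (iii). ∎

### A.2 The covering decoder

*Proof of Theorem 1(a).* We first define the decoder on an arbitrary target. Round 1 draws its token from the root row. The decoder switches to autoregressive decoding unless that token is $\triangleright$ and the retained row is uniform on $\{[\kappa,y]:y\in Y\}$ for some $\kappa$.

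In round 2, it sets $z(i,x)=1$ if the row at $\triangleright\langle\kappa,i,x\rangle$ is the point mass on $1$, and $z(i,x)=0$ otherwise. All later rounds use exhaustive traversal. The decoder also switches to autoregressive decoding if the last row of round 3 does not list a text, or if the output departs from that text.

*Exactness.* Every round except the second makes fresh draws from the rows at its emitted prefixes. These rounds are conditionally exact. In round 2, the table is a fixed function of the target, and the seed is independent of round 1. By Lemma 1(i), the emitted token has the law of the retained row. This round is marginally exact.

*Cost.* The first three rounds score $2$, $3m+1$ and $3m+2$ addresses. Choose $C$ so that $C\log n\ge3m+3$. On a member of $\mathcal P_n$, these rounds emit one token each, and only the first round of the run is covered.

If $s$ is marked, the remaining tokens take $\lceil(n-3)/B\rceil$ rounds. Otherwise the run takes at most $n$ rounds. By Lemma 1(ii), the expected total is at most
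$$3+\Big\lceil\frac{n-3}B\Big\rceil+\frac{2n}N\le\frac nB+5.\qquad∎$$

### A.3 Decoders that are never covered

*Proof of Theorem 1(b).* Fix the decoder's random coins and stop it after $\ell=n-2$ passes.

Until it scores $\triangleright$, the decoder sees only default rows. The first pass that scores $\triangleright$, and all addresses in that pass, are therefore independent of the target. If there is no such pass, or if two tokens are emitted before it, the second token carries $\kappa$ with probability at most $1/N$. The claim holds in that case.

Otherwise number the passes $r=1,2,\ldots$ starting from that pass, so $r\le\ell$. After pass 1, both the empty address and $\triangleright$ have been scored. A valid run that is never covered must by then have emitted $\triangleright[\kappa,y]$ for some $y$.

*A restricted run.* We compare the real run with one that receives the default row in the following cases and the true row otherwise:

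1. in pass 1, at every address strictly below $\triangleright$;
2. in pass $r\ge2$, at $\triangleright[\kappa,y]$ followed by at least $r-1$ text tokens;
3. in pass $r\ge2$, at every address $\triangleright[\kappa,y]\bar s$.

Here $y$ is the choice emitted after pass 1. If no such choice is emitted, the restricted run stops and fails. The two runs agree until one of these replacements changes an answer. We bound the probability of each kind of change in the restricted run.

*The key.* A change of the first kind requires a scored address whose second token carries $\kappa$. This has probability at most $n/N$. The answers of restricted pass 1 depend only on $\kappa$, so $y$ is a function of $\kappa$.

*The text.* Condition on $\kappa$, on $z$ and on all texts except $G^y$. The restricted answers before pass $r\ge2$ depend on $G^y$ only through its first $r-2$ symbols. A change of the second kind in pass $r$ requires a scored address that has $G^y_{r-1}$ in the correct position. This has probability at most $n/N$.

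*The seed.* Condition on $\kappa$ and all texts. Then $y$ is fixed and $z$ is uniform. We can simulate the restricted run by reading at most $3m$ table entries for each scored address. In particular, we read all entries of $s$ whenever an address $\triangleright[\kappa,y']\bar s$ is scored, for any $y'$.

The simulation reads at most $3mn^2$ entries. A change of the third kind means that it has read all entries of a marked seed with value $y$. By Lemma 1(iii), this has probability at most $3mn^22^{-m/3}$.

*The output.* After at most $\ell$ passes, the restricted answers are independent of $G^y_\ell$. The restricted output is thus valid with probability at most $1/N$. Altogether, the real run gives a valid output within $\ell$ passes with probability at most
$$\frac{\ell n+1}N+3mn^22^{-m/3}\le4mn^22^{-m/3}\le\frac1n.\qquad∎$$

### A.4 Longer delays

*Proof of Theorem 2.* In the addresses of Table 2, replace $\triangleright$ by $c=\triangleright^D$, and put $\ell=n-D-1$. Use independent uniform keys $\kappa_1,\ldots,\kappa_D\in Y$. Choice tokens carry $\kappa_1$, and table tokens carry $\kappa_D$. The string $\bar s$ gains a leading token that must name $\kappa_D$. Add link tokens $\langle j,\kappa'\rangle$, and for $j<D$ let the row at $c\langle j,\kappa_j\rangle$ be the point mass on $\langle j+1,\kappa_{j+1}\rangle$.

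*Upper bound.* In each round $j\le D$, the decoder scores the path from its root to $c$ and emits one fresh draw from the root row. Round 1 reveals $\kappa_1$. Round $j\ge2$ also scores $c\langle j-1,\kappa_{j-1}\rangle$, which reveals $\kappa_j$. If a draw or row has an unexpected form, the decoder switches to autoregressive decoding.

From round $D+1$ it follows steps 2–4 of Section 4.3. Its delay is at most $D$. Appendix A.2 gives exactness and the cost bound, with $D-1$ additional rounds.

*Lower bound.* Stop the decoder after $\ell$ passes, and number them from the first one that scores $c$. A decoder with delay at most $D-1$ emits its choice $y$ by the end of pass $D$.

In restricted pass $r\le D$, return the default at each address whose rule requires a key of index at least $r$. In these passes, apply the text restriction of Appendix A.3 beneath every choice token. After pass $D$, apply restrictions 2 and 3 beneath the emitted choice only.

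The answers before pass $r\le D$ depend on the keys only through $\kappa_1,\ldots,\kappa_{r-1}$. The key restriction therefore changes an answer with probability at most $n/N$ per pass. No restricted answer through pass $D$ depends on $z$ or lists a text. Hence $y$ is a function of the keys and of text symbols already revealed, and the bounds for the text, seed and output apply as before. The total is at most
$$\frac{(D+\ell)n+1}N+3mn^22^{-m/3}\le\frac1n.\qquad∎$$

### A.5 Three tokens

*Proof of Theorem 3.* A uniform member of the family has the following independent uniform parameters:

- a bit $z(\sigma,w)$ for each $\sigma\in\{0,1\}$ and binary string $w$ with $|w|<\ell$;
- a key $\kappa^y\in\{0,1\}^\ell$ and a bit $H^y$ for each $y\in\{0,1\}^\ell$;
- a text $G^{y,e}\in\{0,1\}^\ell$ for each such $y$ and each bit $e$.

Define $T^\sigma(s)_i=s_i\oplus z(\sigma,s_{<i})$. For every $z$, this is a bijection on binary strings of each length up to $\ell$.

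The row at a binary string of length at most $\ell$ is a fair coin. Every other row is a point mass, on the token in Table 3 or otherwise on $\#$.

| Rule | Address ($1\le j\le\ell$) | Token |
|---|---|---|
| Text | $y\,e\,G^{y,e}_{<j}$ | $G^{y,e}_j$ |
| Table | $\#\,\sigma\,w$ | $z(\sigma,w)$ |
| Key | $y\,\#\#\,0^{j-1}$ | $\kappa^y_j$ |
| Bit | $y\,\#\,\kappa^y$ | $H^y$ |
| Preview | $y\,e\,\#\,\kappa^y\sigma\,s\,0^{j-1}$, with $T^\sigma(s)=y$ and $e=\sigma\oplus H^y$ | $G^{y,e}_j$ |

*Table 3: Point-mass rows of the three-token family.*

*Upper bound.* The decoder draws $\sigma$ and $s\in\{0,1\}^\ell$ uniformly. Its five rounds each score at most $4\ell$ addresses.

1. It reads the table along $(\sigma,s)$, computes $y=T^\sigma(s)$ and emits $y_1$.
2. It scores the path to $y$ and the key chain, and emits the rest of $y$. This round is covered.
3. It reads $H^y$ and emits $e=\sigma\oplus H^y$.
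4. It scores the preview chain and traverses it exhaustively.
5. It drafts the remaining text and traverses it exhaustively.

On an arbitrary target, it converts rows to bits as in Appendix A.2. The pair $(y,\sigma)$ is uniform, and the bit read as $H^y$ is a function of $y$ and the target. Hence $ye$ is a uniform string. The decoder emits its successive bits as long as the current row is a fair coin. At the first other row, it switches to fresh autoregressive draws. Its output therefore has the target law.

*A modified run.* For the lower bound, fix the decoder's coins. Put $L=\lceil8\log_2\ell\rceil$, and stop after $R=\lfloor\ell/(3L)\rfloor$ passes.

For each $y'$, disable the bit and preview rules below $y'$ during the first pass that scores $y'$. Before that pass, $\kappa^{y'}$ is independent of all answers. The modification thus changes an answer with probability at most $RB2^{-\ell}=o(1)$. We analyze the modified run, and let it fail if it is ever covered.

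Whenever a scored address has the shape of a preview address, with any key, also reveal the table entries along its $(\sigma,s)$. The revealed entries form a prefix-closed set of size at most $q=4\ell^3$. The entries to be revealed in a pass are fixed before its answers. Unrevealed entries remain independent and uniform.

*Explained strings.* Say that branch $\sigma$ *explains* $v$ if $v=T^\sigma(s)$ for some $s$ all of whose entries have been revealed. Let $J$ be the greatest length of a string explained by both branches before a pass.

If this length reaches $J+L$ in the pass, there are strings $s,s'$ of length $J+L$, with revealed entries, such that $T^0(s)=T^1(s')$. By the definition of $J$, at least one of their entries at level $J+1$ is new. By prefix closure, that branch has new entries at all of the last $L$ levels. Each of at most $(2q)^2$ candidate pairs therefore matches with probability at most $2^{-L}$.

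Over $R$ passes, the total probability is $O(\ell^72^{-L})=o(1)$. Outside this event, $J\le RL$ throughout. The same argument applies once $y$ is committed. Except with probability $o(1)$, the longest prefix of $y$ explained by either branch then grows by at most $L$ per pass.

*The withheld bit.* A run that is never covered emits $e$ by the end of the first pass that scores its output prefix $y$. At that moment, $H^y$ is uniform given all revealed information.

Let $\sigma^*$ be the branch that then explains the shorter prefix of $y$, breaking ties toward $0$. With probability $1/2$, we have $e\oplus H^y=\sigma^*$. In that case a preview below $ye$ requires $\sigma^*$ to explain all of $y$. Outside the exceptional events, it explains at most $2RL<\ell$ bits, so no such preview is obtained.

*The text.* For any $(y',e')$ without a preview, the answers reveal an initial segment of $G^{y',e'}$ and leave the rest uniform. A scored address, or the final output, guesses $L$ further bits with probability at most $2^{-L}$. Except with probability $(RB+1)2^{-L}=o(1)$, no such guess succeeds. Then at most $RL\le\ell-L$ bits of each such text are revealed, and an output that uses it is invalid.

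The decoder therefore gives a valid output within $R$ passes with probability at most $1/2+o(1)$. If its output is always valid, it uses at least $(1/2-o(1))R=\Omega(n/\log n)$ passes in expectation. ∎

### A.6 One-to-one draws

*Proof of Proposition 1.* Call a seed *alive* if it has value $y$ under some table consistent with the answers so far. The correct seed is always alive.

Let $s\ne t$ be alive. The true values on $Q_s\cap Q_t$, together with the earlier answers, rule out at least one of them. Otherwise we could combine a table witnessing $s$ on $Q_s$ with a table witnessing $t$ elsewhere. Both seeds would have value $y$ under the combined table, contrary to the hypothesis.

Thus reading $Q_s$ eliminates $t$, or reading $Q_t$ eliminates $s$. If $A$ seeds are alive, reading the set of a uniformly chosen one eliminates at least $\binom A2/A=(A-1)/2$ seeds in expectation. After $k$ such steps, more than one seed is alive with probability at most $|S|2^{-k}$. Summing $\min(1,|S|2^{-k})$ over $k$ gives the bound. ∎
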